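# Cost-Sensitive Hinge Losses Exist Exactly When No Angle Is Acute

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when a convex loss can directly optimize a cost-sensitive measure such as Normalized Discounted Cumulative Gain (NDCG). Two properties are wanted. The loss should be sound, that is, vanish on correct scores with a large margin. Its regret should also bound the regret of the measure under noisy labels. We settle the question for measures that are linear over a polytope of decisions, provided the outcomes include the facet normals. A convex sound loss with a linear regret bound exists if and only if, in some inner product, no two-dimensional face of the polytope has an acute angle. Otherwise no convex sound loss improves on a square-root bound. The theorem assumes no smoothness, symmetry or particular form of the loss. As an example, we give a closed-form loss for untruncated NDCG. For NDCG@k on at least k+2 documents, no convex sound loss is even consistent.

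## 1 Introduction

Learning to rank replaces the evaluation measure by a loss that is easier to minimize. Lu et al. [1] put NDCG-based weights into listwise losses in order to optimize NDCG@k directly. Their cost-sensitive ListMLE is convex, and it tends to zero when correct scores are scaled up. Their guarantee is an upper bound on the NDCG loss with an additive constant. It does not say whether minimizing the loss finds the best ranking when labels are noisy.

The hinge loss for binary classification shows what one would like. It is convex. It is *sound*: correct scores with a large margin cost nothing, so a model only has to get the decisions right. Moreover, its regret, meaning its excess over the smallest possible expected loss, bounds the classification regret linearly. Soundness, consistency and convexity were all proposed as criteria for listwise losses by Xia et al. [2].

In this paper, we determine which linear measures have a loss with these three properties. Such measures include NDCG, precision at k, weighted pairwise disagreement, cost-sensitive classification and contextual linear optimization. The answer depends only on the angles of the decision polytope. If some inner product makes all of them at least 90°, we construct the loss. If none does, every convex sound loss fails to have a regret bound of order $o(\sqrt\varepsilon)$. The main step is a rigidity argument: a bound of that order forces the gradients of the loss to follow one linear map, from the noisiest label distributions to those concentrated near a single face.

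## 2 NDCG and Other Linear Measures

Consider $n$ documents with relevance levels $y_i$, not all zero. Let $D_j=1/\log_2(1+j)$ for $j\le k$ and $D_j=0$ for $j>k$. A ranked list that puts document $i$ at position $\pi(i)$ is represented by $z=(D_{\pi(1)},\dots,D_{\pi(n)})$. Let $c_i$ be $2^{y_i}-1$ divided by the ideal DCG@k. Then NDCG@k [3] equals $\langle c,z\rangle$. If $Z$ is the convex hull of the permutations of $D$, the NDCG loss is

$$r(z,c)=h(c)-\langle c,z\rangle,\qquad h(c)=\max_{z'\in Z}\langle c,z'\rangle. \tag{1}$$

In general, a *linear measure* consists of a polytope $Z\subset\mathbb R^d$ with nonempty interior, a set $\mathcal C\subseteq\mathbb R^d$ of outcomes, and the loss (1). Vertices of $Z$ are decisions, and other points are randomized decisions. A lower-dimensional polytope is treated by projecting all vectors onto its direction space. For ranking, this removes a common shift of the scores.

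**Standing assumption.** The set $\mathcal C$ contains an outer normal of every facet of $Z$.

This holds when all cost vectors are allowed. For ranking it already holds with binary labels, because the facet normals are indicator vectors of sets of documents. It excludes ordinary multiclass classification with exactly one correct class out of three or more.

For $z\in Z$, let $N(z)=\{v:\langle v,z\rangle=h(v)\}$. These cones form the normal fan of $Z$. We call the cone of a vertex a *cell*. For untruncated NDCG, a cell is the set of score vectors sorted in a given order. Let $S(c)$ be the convex cone generated by all cells that contain $c$.

## 3 Surrogate Approach

### 3.1 Existing Loss Functions

One group of convex losses rewards large margins. It includes cost-sensitive ListMLE [1], the listwise hinge losses of Chaudhuri and Tewari [4], and SPO+ for linear optimization [5]. Consistency under arbitrary noise is known to fail for pairwise losses of this kind [6] and for SPO+ [7].

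A second group estimates the expected gains. Ravikumar et al. [8] and Buffoni et al. [9] obtain NDCG consistency in this way, with square-root regret bounds. These losses penalize correctly ordered scores whose values do not match the gains.

A third group obtains linear regret bounds. It includes max-min margin losses [10], polyhedral embeddings [11,12] and convolutional Fenchel–Young losses [13]. These constructions do not guarantee soundness for general linear measures. For learning to defer, Mao et al. [14] combine consistency with a guarantee on separable data, using losses that are not convex.

### 3.2 Analysis of Loss Functions

A *convex loss* is a function $\ell:\mathbb R^d\times\mathcal C\to[0,\infty)$ that is convex in the score vector $s$. It comes with an arbitrary decoder $\psi:\mathbb R^d\to Z$.

The loss is **sound** if $\ell(ts,c)\to0$ as $t\to\infty$ whenever $s$ is interior to a cell containing $c$. The condition on $s$ says that it selects a unique decision and that this decision is optimal for $c$. This is the scaling property behind realizable consistency [15].

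For a finitely supported distribution $p$ on $\mathcal C$, write $\mu_p=\sum_c p_c\,c$ and $L_p(s)=\sum_c p_c\,\ell(s,c)$. The loss has **rate** $\omega$ if

$$h(\mu_p)-\langle\mu_p,\psi(s)\rangle\;\le\;\omega\big(L_p(s)-\inf L_p\big)\qquad\text{for all }p,s. \tag{2}$$

Here $\omega$ is nondecreasing and $\omega(\varepsilon)\to\omega(0)=0$ as $\varepsilon\to0$. We call a loss *consistent* if it has some rate. For a sound loss with $\omega(\varepsilon)=\varepsilon$, point masses in (2) give an upper bound of the kind sought in [1], with no additive constant.

A finite convex function that is bounded above on a ray is nonincreasing in that direction from every point. Such directions form a closed convex cone [16, Section 8]. Hence every convex sound loss satisfies

$$\ell(s+v,c)\le\ell(s,c)\qquad\text{for all } s\in\mathbb R^d,\ v\in S(c). \tag{3}$$

Our impossibility proofs use soundness only through (3). If $\mathcal C=\mathbb R^d$ and $\ell$ is continuous in $c$, soundness for outcomes with a unique optimal decision already implies (3), by taking limits.

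## 4 Cost-Sensitive Hinge Loss Framework

### 4.1 Cost-Sensitive Hinge Loss Function

Call $Z$ **non-acute** if there is one inner product in which every interior angle of every two-dimensional face is at least 90°. Polytopes with such angles were studied by Leung and Reiner [17] in toric geometry. The condition is a semidefinite feasibility problem with one linear constraint per angle.

Replacing $z$ by $Az$, and $c,s$ by $A^{-\top}c,A^{-\top}s$, preserves all the definitions above. For a non-acute polytope we may therefore use the standard inner product. Let $P$ be the Euclidean projection onto $Z$, and define

$$\ell(s,c)=\min_{z\in Z,\;v\in S(c)}\Big\{r(z,c)+\|c\|_2\,\|s-z-v\|_1\Big\},\qquad\psi=P. \tag{4}$$

This is the value of a linear program, so it is convex and piecewise linear in $s$. For $Z=[-1,1]$ it is the weighted hinge loss $|c|\max\{0,1-s\operatorname{sign}c\}$.

### 4.2 Bounding Regret by a Sound Convex Loss

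The theorem rests on two lemmas. The first shows that moving in a correct direction and projecting back cannot hurt.

**Lemma 1.** *Let $Z$ be non-acute in the standard inner product. Then $r(P(z+v),c)\le r(z,c)$ for all $z\in Z$, $c\in\mathbb R^d$ and $v\in S(c)$.*

The second extracts a single linear map from an arbitrary loss.

**Lemma 2.** *Suppose a convex sound loss has rate $\omega(\varepsilon)=o(\sqrt\varepsilon)$ as $\varepsilon\to0$. Then there is a linear map $T$, with $\langle Tx,x\rangle>0$ for all $x\ne0$, that has the following property. If $e,e'$ are the edge directions leaving a vertex of a two-dimensional face, and $x\in\operatorname{span}(e,e')$, then*

$$\langle Tx,e\rangle\le0\ \text{ and }\ \langle Tx,e'\rangle\le0\quad\Longrightarrow\quad -x\in\operatorname{cone}(e,e'). \tag{5}$$

The lemmas are proved in Appendices A and B.

**Theorem 1.** *For a linear measure, the following are equivalent.*

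*(a) The polytope $Z$ is non-acute.*

*(b) Some convex, sound, piecewise linear loss has rate $\omega(\varepsilon)=\varepsilon$.*

*(c) Some convex sound loss has rate $\omega(\varepsilon)=o(\sqrt\varepsilon)$.*

*Proof.* Assume (a) and use the loss (4). Since $P$ is nonexpansive, Lemma 1 gives, for $z\in Z$ and $v\in S(c)$,

$$r(P(s),c)\le r(P(z+v),c)+\|c\|_2\|s-z-v\|_2\le r(z,c)+\|c\|_2\|s-z-v\|_1 .$$

Minimizing gives the first inequality below, and taking $v=0$ in (4) gives the second:

$$r(P(s),c)\le\ell(s,c)\ \text{ for all }s,\qquad \ell(z,c)\le r(z,c)\ \text{ for } z\in Z. \tag{6}$$

If $z^*$ is optimal for $\mu_p$, then

$$h(\mu_p)-\langle\mu_p,P(s)\rangle=\sum_c p_c\big[r(P(s),c)-r(z^*,c)\big]\le L_p(s)-L_p(z^*)\le L_p(s)-\inf L_p .$$

If $s$ is interior to a cell $N(z)$ containing $c$, then $ts-z\in N(z)$ for large $t$, so $\ell(ts,c)=0$. This proves (b), and (b) clearly implies (c).

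Assume (c), and take $T,e,e'$ as in Lemma 2. Choose a nonzero $x\in\operatorname{span}(e,e')$ with $\langle Tx,e\rangle=0$, and choose its sign so that $\langle Tx,e'\rangle\le0$. By (5), $-x=\alpha e+\beta e'$ with $\alpha,\beta\ge0$. Thus

$$\alpha\langle Te,e\rangle+\beta\langle Te',e\rangle=0 .$$

Since $\langle Te,e\rangle>0$, we get $\beta>0$ and $\langle Te',e\rangle\le0$. Exchanging $e$ and $e'$ gives $\langle Te,e'\rangle\le0$. So no angle is acute in the inner product $(x,x')\mapsto\langle Tx,x'\rangle+\langle Tx',x\rangle$. ∎

### 4.3 Differences from Earlier Regret Bounds

The closest results are [10,11,12,18]. Theorem 1 differs from them in three ways.

First, it requires soundness together with convexity. Either property alone is compatible with a linear rate on every polytope. Fixing $v=0$ in (4) gives a convex loss satisfying (6), in the spirit of the embeddings of [11]. The nonconvex loss $r(P(s),c)$ is sound and also satisfies (6).

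Second, its lower bound has a different source. Frongillo and Waggoner [12] derive a square-root barrier from smoothness and local strong convexity of the loss. Our barrier comes from the measure and applies to every convex sound loss, including piecewise linear ones.

Third, its condition is necessary and sufficient over all such losses with scores in $\mathbb R^d$. Nowak-Vila et al. [18] give conditions for the consistency of particular max-margin formulas.

### 4.4 A Case: A Listwise Hinge Loss for NDCG

Let the discount $D$ be strictly decreasing. The edges leaving a ranked list swap two adjacent documents. Two such swaps meet at 120° if they share a document, and at 90° otherwise. Thus $Z$ is non-acute, and in this case there is also a closed form.

Write $u^\downarrow$ for $u$ sorted in decreasing order. Write $\operatorname{iso}(u)$ for the Euclidean projection of $u$ onto the nonincreasing vectors, which averages $u$ over consecutive blocks. Define

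$$\ell(s,c)=h(c)-\langle s,c\rangle+\big\langle c^\downarrow,\operatorname{iso}(s^\downarrow-D)\big\rangle . \tag{7}$$

This takes $O(n\log n)$ time to evaluate.

**Proposition 1.** *The loss (7) is convex and sound. It has rate $\varepsilon$ with the decoder $P$, and rate $n\varepsilon$ with the decoder that sorts the scores.*

*Proof.* Let $\operatorname{Perm}(b)$ be the convex hull of the permutations of $b$. For nonincreasing $b$,

$$\max\{\langle x,u\rangle: x\in\operatorname{Perm}(b),\ x\text{ nonincreasing}\}=\langle b,\operatorname{iso}(u)\rangle. \tag{8}$$

Indeed, $\langle x,u\rangle\le\langle x,\operatorname{iso}(u)\rangle\le\langle b,\operatorname{iso}(u)\rangle$, with equality when $x$ averages $b$ over the blocks of $\operatorname{iso}(u)$.

By (8), the last term of (7) equals $\max_{x\in\operatorname{Perm}(c)}[\langle x,s\rangle-h(x)]$, which is convex in $s$. This is the max-min margin formula of [10], with the maximum taken over a polytope that depends on the label.

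Let $\nu=s-P(s)$. It is known that $\nu$ is $\operatorname{iso}(s^\downarrow-D)$ returned to the order of $s$, and that $P(s)$ is weakly ordered like $s$ [19]. Hence

$$\ell(s,c)=r(P(s),c)+\big[\langle c^\downarrow,\nu^\downarrow\rangle-\langle c,\nu\rangle\big].$$

The bracket is nonnegative and vanishes for $s\in Z$. This gives (6) and therefore the rate $\varepsilon$. If $s$ is correctly ordered and its consecutive gaps are at least those of $D$, both terms vanish. So the loss is sound.

For the sorting decoder, relabel the documents so that $s$ is nonincreasing, and fix $\mu$. By (8), $\langle\mu,P(s)\rangle\le\langle\mu,\bar D\rangle$ for a block average $\bar D$ of $D$. On each block, $\bar D$ is the mean of at most $n$ cyclic shifts of $D$, including the identity. So $\bar D=\frac1nD+(1-\frac1n)z$ for some $z\in Z$. Therefore $r(P(s),\mu)\ge r(\bar D,\mu)\ge r(D,\mu)/n$. ∎

## 5 Applications

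For several families of measures, Theorem 1 and the following obstruction decide whether any convex sound loss is consistent.

**Proposition 2.** *If $Z$ has a triangular face, no convex sound loss is consistent.*

*Proof.* Let $f$ be a vector whose set of maximizers over $Z$ is the triangle. Let $a\in\mathcal C$ be the normal of a facet that contains at least two of its vertices, say $z_1,z_2$.

We claim that $f$ is interior to $N(z_1)+N(z_2)\subseteq S(a)$. Otherwise some nonzero $x$ is orthogonal to $f$ and has nonpositive inner product with both cells. Then $x$ lies in the tangent cones of the triangle at both $z_1$ and $z_2$. These cones meet only at zero, which proves the claim.

For each $s$, we now have $tf-s\in S(a)$ for large $t$. By (3), $\ell(tf,a)\to\inf\ell(\cdot,a)$. Consistency would put every limit point of $\psi(tf)$ on every facet containing an edge of the triangle. Such a point would lie on all three edges, which is impossible. ∎

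### 5.1 Positional Ranking Measures

Let $D$ be any nonincreasing, nonconstant discount. If it is strictly decreasing, Proposition 1 applies. Otherwise, some three consecutive positions carry exactly two distinct discounts, and permuting the documents in those positions gives a triangular face. Thus **a convex, sound and consistent loss exists if and only if the discount is strictly decreasing.** For NDCG@k the condition is $k\ge n-1$.

The failure under truncation can be large, and it does not depend on the treatment of tied labels. Let $n>4k$. Give a fixed set $A$ of $k$ documents relevance level 1. Give a uniformly random set of $k$ other documents level 2, and give the rest level 0.

For each outcome, the direction $-\mathbf 1_A$ lies in the cell of every ideal list. So soundness for even one ideal list per outcome makes the expected loss nonincreasing in this direction. Some minimizing sequence of scores therefore sorts $A$ last. Its expected NDCG@k is $k/(n-k)$, while putting $A$ first gives $1/3$.

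### 5.2 Weighted Pairwise Measures

Fix a graph on the documents with edge weights $w_{ij}>0$, and charge $w_{ij}|c_i-c_j|$ for each misordered edge. This is a linear measure whose polytope is a graphical zonotope. Such a zonotope is simple if and only if every biconnected component of the graph is complete [20].

Non-acute polytopes are simple, by Step 1 of Appendix A. Conversely, if all biconnected components are complete, the normal fan is linearly equivalent to that of a product of the polytopes of Section 4.4. Hence **the conditions of Theorem 1 hold if and only if every biconnected component is complete.**

The four-cycle is the smallest failure. It has no triangular face, and the weighted pairwise hinge loss is a convex sound upper bound for it. Nevertheless, no convex sound loss has rate $o(\sqrt\varepsilon)$.

### 5.3 Combinatorial Decisions

Suppose the decisions are 0/1 vectors, as with paths, matchings or cost-sensitive classes. Each two-dimensional face projects injectively onto two coordinates, so it is a triangle or a parallelogram.

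If there is no triangle, all these faces are centrally symmetric, so $Z$ is a zonotope [21, Section 7.3]. Its generators can be taken to be edge vectors, whose entries lie in $\{0,\pm1\}$. They have disjoint supports, because each coordinate varies by at most one over $Z$. Thus $Z$ is an affine cube, which is non-acute.

Therefore **a 0/1 problem has a convex, sound and consistent loss if and only if it consists of independent binary choices.**

## 6 Conclusion

We have characterized the linear measures that admit a counterpart of the hinge loss. A convex sound loss with a linear regret bound exists exactly when the decision polytope is non-acute. On every other polytope, no convex sound loss has rate $o(\sqrt\varepsilon)$. For ranking, the aim of [1] is attainable in this strong form for untruncated NDCG and unattainable for $k\le n-2$.

One case remains open. On a triangle-free polytope that is not non-acute, we have not determined whether a convex sound loss can be consistent with a rate that is not $o(\sqrt\varepsilon)$. This case does not arise for positional ranking measures or for 0/1 decisions.

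## References

1. Lu, M., Xie, M., Wang, Y., Liu, J., Huang, Y.: Cost-sensitive listwise ranking approach. In: PAKDD, LNAI 6118, pp. 358–366 (2010)
2. Xia, F., Liu, T.Y., Wang, J., Zhang, W., Li, H.: Listwise approach to learning to rank: theory and algorithm. In: ICML (2008)
3. Järvelin, K., Kekäläinen, J.: Cumulated gain-based evaluation of IR techniques. ACM Trans. Inf. Syst. 20(4), 422–446 (2002)
4. Chaudhuri, S., Tewari, A.: Perceptron-like algorithms for online learning to rank. arXiv:1508.00842 (2015)
5. Elmachtoub, A.N., Grigas, P.: Smart "predict, then optimize". Management Science 68(1) (2022)
6. Duchi, J.C., Mackey, L.W., Jordan, M.I.: On the consistency of ranking algorithms. In: ICML (2010)
7. Ho-Nguyen, N., Kılınç-Karzan, F.: Risk guarantees for end-to-end prediction and optimization processes. arXiv:2012.15046
8. Ravikumar, P., Tewari, A., Yang, E.: On NDCG consistency of listwise ranking methods. In: AISTATS, pp. 618–626 (2011)
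9. Buffoni, D., Calauzènes, C., Gallinari, P., Usunier, N.: Learning scoring functions with order-preserving losses and standardized supervision. In: ICML (2011)
10. Nowak-Vila, A., Bach, F., Rudi, A.: Consistent structured prediction with max-min margin Markov networks. In: ICML (2020)
11. Finocchiaro, J., Frongillo, R., Waggoner, B.: An embedding framework for consistent polyhedral surrogates. In: NeurIPS (2019)
12. Frongillo, R., Waggoner, B.: Surrogate regret bounds for polyhedral losses. In: NeurIPS (2021)
13. Cao, Y., Bao, H., Feng, L., An, B.: Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel–Young losses. In: NeurIPS (2025)
14. Mao, A., Mohri, M., Zhong, Y.: Realizable H-consistent and Bayes-consistent loss functions for learning to defer. In: NeurIPS (2024)
15. Long, P.M., Servedio, R.A.: Consistency versus realizable H-consistency for multiclass classification. In: ICML (2013)
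16. Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)
17. Leung, N.C., Reiner, V.: The signature of a toric variety. Duke Math. J. 111(2), 253–286 (2002)
18. Nowak-Vila, A., Rudi, A., Bach, F.: On the consistency of max-margin losses. In: AISTATS (2022)
19. Blondel, M., Teboul, O., Berthet, Q., Djolonga, J.: Fast differentiable sorting and ranking. In: ICML (2020)
20. Postnikov, A., Reiner, V., Williams, L.: Faces of generalized permutohedra. Documenta Math. 13, 207–273 (2008)
21. Ziegler, G.M.: Lectures on Polytopes. Springer (1995)
22. Ramaswamy, H.G., Agarwal, S.: Convex calibration dimension for multiclass loss matrices. J. Mach. Learn. Res. 17 (2016)

## A Theoretical Justification of Lemma 1

**Step 1: $Z$ is simple.** This fact is known (see [17]), and we include a proof. We show by induction that a pointed polyhedral cone of dimension $m$ is simplicial if its two-dimensional faces all have angles of at least 90°.

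This is immediate for $m\le2$. For $m=3$, the face angles sum to less than 360°, so there are three faces.

Let $m\ge4$. All three-dimensional faces are simplicial. Fix a unit extreme ray $e$ and project the cone onto $e^\perp$. The image is pointed, and its two-dimensional faces come from faces $\operatorname{cone}(e,e',e'')$. The projections of $e',e''$ have inner product

$$\langle e',e''\rangle-\langle e,e'\rangle\langle e,e''\rangle\le0 .$$

By induction, the image is simplicial. So every extreme ray has exactly $m-1$ neighbors, and these are pairwise adjacent. The adjacency graph is connected, so there are exactly $m$ rays.

Apply this to the tangent cones of $Z$. Each cell has the form $K=\{v:\langle v,e_i\rangle\le0\text{ for all }i\}$, where the edge directions $e_1,\dots,e_d$ form a basis and $\langle e_i,e_j\rangle\le0$ for $i\ne j$.

**Step 2: projections within a cell.** Let $F=\{v\in K:\langle v,e_i\rangle=0\text{ for }i\in I\}$ be a face of $K$. Let $\Pi$ be the orthogonal projection onto $F^\perp=\operatorname{span}(e_i:i\in I)$. We claim that

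$$\langle\Pi v,v'\rangle\ge0\quad\text{and}\quad v-\Pi v\in F\qquad\text{for all }v,v'\in K. \tag{9}$$

The Gram matrix of $(e_i)_{i\in I}$ is positive definite with nonpositive off-diagonal entries. Such a matrix has an entrywise nonnegative inverse. Hence $\Pi v=-\sum_{i\in I}\alpha_ie_i$ with $\alpha_i\ge0$, which gives the first claim. For $j\notin I$,

$$\langle v-\Pi v,e_j\rangle=\langle v,e_j\rangle+\sum_{i\in I}\alpha_i\langle e_i,e_j\rangle\le0 .$$

For $j\in I$ the left side is zero. This gives the second claim.

**Step 3: projections onto arbitrary cones of the fan.** Let $F$ be any cone of the fan, let $x$ be the point of $F$ nearest to $c$, and put $w=c-x$. We claim that

$$\langle w,v\rangle\ge0\qquad\text{for all }v\in S(c). \tag{10}$$

By linearity, it suffices to treat $v$ in a cell $K$ containing $c$. By continuity of the projection, we may take $c$ interior to $K$.

Let $F_t$ be the smallest cone of the fan containing $x+tw$. Choose $0=t_0<\dots<t_J=1$ so that $F_t$ is constant on each open interval $(t_j,t_{j+1})$. We prove by induction that $\langle w,\cdot\rangle\ge0$ on $F_{t_j}$. For $j=0$, the nearest point $x$ is relatively interior to $F_0\subseteq F$, so $w\perp F_0$.

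For the inductive step, take $t\in(t_j,t_{j+1})$ and a cell $K'$ containing $x+tw$. Both $F_{t_j}$ and $F_{t_{j+1}}$ are faces of $K'$. Let $\Pi$ project onto $F_{t_j}^\perp$. Then $\Pi w=\Pi(x+tw)/(t-t_j)$. By (9) and the induction hypothesis, every $v\in K'$ satisfies

$$\langle w,v\rangle=\langle w,v-\Pi v\rangle+\langle\Pi w,v\rangle\ge0 .$$

In particular this holds on $F_{t_{j+1}}$. On the last interval $K'=K$, which proves (10).

**Step 4: conclusion.** Let $z'=P(z+v)$ and $\nu=z+v-z'$, so that $\nu\in N(z')$. Apply Step 3 with $F=N(z')$ to write $c=x+w$. Then

$$\langle c,z'-z\rangle=\langle x,z'-z\rangle+\langle w,v\rangle-\langle w,\nu\rangle .$$

The first term is nonnegative because $x\in N(z')$. The second is nonnegative by (10). Finally, $\langle w,\nu\rangle\le0$ because $w$ lies in the polar cone of $F$. Hence $r(z',c)\le r(z,c)$. ∎

## B Theoretical Justification of Lemma 2

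Let $Y\subseteq\mathcal C$ contain one outer normal of each facet. Every cone of the fan is generated by the members of $Y$ that it contains. All distributions below are on $Y$, and we write $\ell_c=\ell(\cdot,c)$.

A *descent system* at $s$ is a family $g=(g_c)_{c\in Y}$ with $-g_c\in\partial\ell_c(s)$. By (3),

$$\langle v,g_c\rangle\ge0\qquad\text{for all }v\in S(c). \tag{11}$$

**Step 1: spanning and compactness.** We begin with an observation: if $u\ne0$ and $\langle u,g_c\rangle\le0$ for all $c\in Y$, then $\psi(s)$ maximizes $\langle u,\cdot\rangle$ over $Z$.

To see this, take any $c\in Y$ in the smallest cone of the fan containing $u$. Every cell containing $u$ also contains $c$, so $u$ is interior to $S(c)$. Then (11) forces $g_c=0$. Thus $s$ minimizes $\ell_c$, and $\psi(s)$ is optimal for $c$ by (2). Since $u$ is a nonnegative combination of these $c$, the observation follows.

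It follows that every descent system spans $\mathbb R^d$. Otherwise $\psi(s)$ would both maximize and minimize a nonzero linear function on $Z$.

It also follows that $L_p$ has compact sublevel sets when $p$ has full support. Otherwise $L_p$ is bounded on a ray with some direction $-u$. Each nonnegative $\ell_c$ is then bounded on this ray, and hence nonincreasing in that direction everywhere. By the observation, $\psi(s)$ maximizes $\langle u,\cdot\rangle$ for every $s$. This contradicts (2) along a minimizing sequence for a distribution whose mean is a positive multiple of $-u$.

**Step 2: a linear map at each minimizer.** A *state* is a triple $(p,s,g)$ in which $p$ has full support, $s$ minimizes $L_p$, and $g$ is a descent system at $s$ with $\sum_cp_cg_c=0$. Every full-support $p$ has a state, by Step 1 and the subdifferential sum rule. Let $Z_p$ be the face of $Z$ that is optimal for $\mu_p$.

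We use a perturbation argument of the kind used for dimension bounds in [22]. Suppose $q\in\mathbb R^Y$ satisfies $\sum_cq_cg_c=0$, and write $\mu_q=\sum_cq_c\,c$. For small $\delta>0$, the point $s$ minimizes the expected loss under both positive measures $p\pm\delta q$. So $\psi(s)$ is optimal for $\mu_p$ and for $\mu_p\pm\delta\mu_q$. This forces $\langle\mu_q,z-\psi(s)\rangle=0$ for all $z\in Z_p$.

Thus, for each $x\in\operatorname{span}(Z_p-Z_p)$, the vector $(\langle c,x\rangle)_{c\in Y}$ is orthogonal to the kernel of $q\mapsto\sum_cq_cg_c$. Since $g$ spans, there is a unique vector $Wx$, linear in $x$, such that

$$\langle Wx,g_c\rangle=\langle c,x\rangle\qquad\text{for all }c\in Y. \tag{12}$$

**Step 3: the map $T$.** The facet normals positively span $\mathbb R^d$, so some full-support $p_0$ has mean zero. Fix a state for $p_0$ and call its map $T$. It is defined on all of $\mathbb R^d$, because $Z_{p_0}=Z$.

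By (12), $T^\top g_c=c$ for all $c\in Y$. Hence $T$ is invertible, and $g_c=Qc$ with $Q=T^{-\top}$. By (11) and linearity, $\langle v,Qu\rangle\ge0$ whenever $u$ and $v$ lie in a common cell. In particular, the quadratic form $\langle u,Qu\rangle$ is nonnegative.

Suppose it vanishes at $u$. Then $\langle v,Qu\rangle+\langle u,Qv\rangle=0$ for every $v$. Each $v$ near $u$ shares a cell with $u$, so both terms are nonnegative and therefore zero. Hence $Qu=0$ and $u=0$. Substituting $u=T^\top x$ gives $\langle Tx,x\rangle>0$ for $x\ne0$.

**Step 4: rigidity.** Fix a two-dimensional face $G$, and a vector $f$ whose set of maximizers is $G$. Let $Y_G$ be the set of normals of the facets that meet $G$. The cells of the vertices of $G$ cover a neighborhood of $f$. So $f$ is interior to $\operatorname{cone}(Y_G)$ and is a strictly positive combination of $Y_G$. Normalizing gives a distribution $p_1$ with support $Y_G$ whose mean is a positive multiple of $f$.

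Put $p_t=(1-t)p_0+tp_1$. For $0<t<1$, this distribution has full support and $Z_{p_t}=G$. We claim that, for every $\tau\in(0,1)$,

$$\text{every state for }p_\tau\text{ has }W=T\text{ on }\operatorname{span}(G-G). \tag{13}$$

Fix $\tau$. Every minimizer $s$ of $L_{p_t}$ with $0\le t\le\tau$ satisfies $(1-\tau)L_{p_0}(s)\le\max_c\ell_c(0)$, so it lies in one fixed compact set. The descent systems over this set form a compact family, and each of them spans. Hence there is a constant $C\ge1$ such that, for all these states:

- $p_{t,c}\ge1/C$ and $\|g_c\|\le C$;
- $\|u\|\le C\max_c|\langle u,g_c\rangle|$ for every $u$;
- every vector $b$ can be written as $\sum_cq_cg_c$ with $\max_c|q_c|\le C\|b\|$.

Take $0\le t'<t\le\tau$. Let $(p,s,g)$ be a state for $p_t$, with map $W$, and let $(p',s',g')$ be a state for $p_{t'}$, with map $W'$. Define

$$\Delta_a=\ell_a(s)-\ell_a(s')+\langle s-s',g'_a\rangle\ge0,\qquad \Delta=\sum_ap'_a\Delta_a=L_{p'}(s)-L_{p'}(s').$$

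We compare $W$ and $W'$ by combining subgradients from the two states. Fix $a\in Y$ and set $\theta=1/(2C^3)$. Choose $q$ with $\sum_cq_cg_c=-\theta g'_a$ and $|q_c|\le p_c/2$. Let $m$ be the measure $p+q$ with an additional mass $\theta$ at $a$. Its total mass $M$ lies in $[1/2,2]$. For every $u$, the subgradient inequalities give

$$L_m(u)\ge\sum_c(p_c+q_c)\big[\ell_c(s)-\langle u-s,g_c\rangle\big]+\theta\big[\ell_a(s')-\langle u-s',g'_a\rangle\big]=L_m(s)-\theta\Delta_a .$$

So the surrogate regret of $s$ under $m/M$ is at most $2\theta C\Delta\le\Delta$. Also, applying (12) in both states gives, for $x\in\operatorname{span}(G-G)$,

$$\langle\mu_m,x\rangle=\Big\langle Wx,\sum_c(p_c+q_c)g_c\Big\rangle+\theta\langle W'x,g'_a\rangle=\theta\big\langle(W'-W)x,g'_a\big\rangle .$$

Since $t>0$, we have $\psi(s)\in G$. The regret bound (2) for $m/M$ now yields

$$\theta\big\langle(W'-W)(z-\psi(s)),g'_a\big\rangle\le2\omega(\Delta)\qquad\text{for all }z\in G,\ a\in Y.$$

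For fixed $z$, the left sides have $p'$-average zero over $a$. Each therefore has absolute value at most $2C\omega(\Delta)$. Using the spanning bound and subtracting the estimates for two points of $G$, we obtain

$$\|(W'-W)x\|\le8C^5\,\omega(\Delta)\qquad\text{for all }x\in G-G. \tag{14}$$

Divide $[0,\tau]$ into $J$ equal intervals. Choose states at the division points, starting with the state of Step 3 and ending with the given state for $p_\tau$. Let $s_j$ be their minimizers, and let $\Delta^{(j)}\ge0$ be the value of $\Delta$ for the $j$th interval. Put $E=L_{p_0}-L_{p_1}$. Optimality of $s_j$ gives

$$\Delta^{(j)}\le\frac\tau J\big[E(s_j)-E(s_{j-1})\big].$$

The right sides telescope. So $\sum_j\Delta^{(j)}\le B/J$ for a constant $B>0$ independent of $J$. Let $\eta_J=\sup_{0<\varepsilon\le B/J}\omega(\varepsilon)/\sqrt\varepsilon$, which tends to zero by assumption. By the Cauchy–Schwarz inequality,

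$$\sum_{j=1}^J\omega(\Delta^{(j)})\le\eta_J\sum_{j=1}^J\sqrt{\Delta^{(j)}}\le\eta_J\sqrt B\longrightarrow0 .$$

Summing (14) over the intervals and letting $J\to\infty$ proves (13).

**Step 5: the limit $t\to1$.** Choose a state $(p_t,s_t,g^t)$ for each $t\in(0,1)$, and put

$$\gamma_t=t\sum_cp_{1,c}\,g^t_c=-(1-t)\sum_cp_{0,c}\,g^t_c .$$

For $R>0$, the subgradient inequalities and nonnegativity of the loss give

$$tL_{p_1}(0)\ge\langle s_t,\gamma_t\rangle,\qquad(1-t)L_{p_0}(Rf)\ge\langle Rf-s_t,\gamma_t\rangle .$$

Add them, let $t\to1$, and then let $R\to\infty$. This shows $\limsup_{t\to1}\langle f,\gamma_t\rangle\le0$. For $c\in Y_G$ we have $f\in S(c)$, so $\langle f,g^t_c\rangle\ge0$ by (11). Consequently,

$$\langle f,g^t_c\rangle\to0\qquad\text{for every }c\in Y_G. \tag{15}$$

Finally, let $z$ be a vertex of $G$ with edge directions $e,e'$, and let $x\in\operatorname{span}(e,e')$ satisfy the hypotheses of (5). Then $z$ maximizes $\langle Tx,\cdot\rangle$ over $G$. Hence $Tx+Rf\in N(z)$ for some sufficiently large fixed $R$. For every $c\in Y$ whose facet contains $z$, equations (11)–(13) give

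$$0\le\langle Tx+Rf,g^t_c\rangle=\langle c,x\rangle+R\langle f,g^t_c\rangle .$$

By (15), $\langle c,x\rangle\ge0$. Thus $-x$ lies in the tangent cone of $Z$ at $z$. It is also parallel to $G$, so $-x\in\operatorname{cone}(e,e')$. The map $T$ was chosen before $G$, so (5) holds for all two-dimensional faces with the same $T$. ∎
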